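# Exact Loss Exponents and Optimal Head-of-Line Scheduling for Live Video Streams with Individual Delay and Loss Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

An access point serves several live video streams over unreliable links. Each client has its own delay bound and its own target for the rate of packets that miss it. We determine the whole region of achievable loss exponents as the delay bounds grow. The streams are independent finite Markov sources, the link reliabilities are arbitrary numbers in $(0,1)$, and the total load is below one. The region is exact for head-of-line policies, which do not inspect the traffic queued behind a client's oldest packets. For periodic streams it is exact for all policies.

The region is given by a recursion of convex sets. We give an online policy that attains it and a closed form for statistically identical clients. We also give an approximate admission test, which is a linear program whose size does not depend on the delay bounds.

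Under stability and outage conditions, the same recursion gives the exact exponent region, over all causal policies, for backlog thresholds in single-hop networks with interference and observed Markov fading. For constant-rate streams these thresholds are delay bounds.

## 1 Introduction

A viewer of live video accepts a short playback delay and expects almost no packets to be late. Viewers differ on both counts. One may tolerate a loss rate of $10^{-3}$, while another needs $10^{-8}$. An access point (AP) must decide whether all of these requests can be met together, and then meet them.

Hou and Singh [1] formulated this problem with variable-bit-rate traffic, unreliable links and individual delay bounds. They described the capacity region by a Markov decision process whose size is exponential in the sum of the delay bounds. Their simulations use bounds of tens of thousands of slots. At that scale the description cannot be evaluated, and it does not show how much delay a given reliability costs.

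Large-deviations theory suits long delays and small losses, but its optimality results maximize a single exponent. Unequal targets raise a different issue. Once an event rarer than a client's target has occurred, the AP may abandon that client to protect stricter ones. Until then it must serve everyone, while holding a reserve for events that may follow. The amount and placement of this reserve determine the capacity.

We solve this problem in the large-delay regime, for independent Markov streams, reliabilities in $(0,1)$ and load below one. Let client $n$ have delay bound $\tau_n$ and target loss rate $e^{-E_n}$. We define a recursion of convex sets, and call $(\tau,E)$ *admissible* if its last set is nonempty. We prove two bounds, with a constant $C$ independent of $\tau$ and $E$.

- If $(\tau,E)$ is not admissible, then under every head-of-line policy some client $n$ has loss rate at least $e^{-E_n}/\big(C(1+\max_m E_m)^2\big)$.
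- If $(\tau,E)$ is admissible, then an explicit head-of-line policy gives every client $n$ a loss rate of at most $\exp\big(-E_n+C\max_m\tau_m^{2/3}\big)$.

These bounds determine the region of loss exponents exactly. Head-of-line policies include Earliest Deadline First, the Earliest Positive-Debt Deadline First policy of [1], and Largest Weighted Delay First [7]. For periodic streams the restriction costs nothing. For random streams, our lower bound does not cover policies that inspect whole queues. Our extension to backlog thresholds under fading and interference covers all causal policies.

Treating the targets separately matters. In Example 2, reducing them to one exponent overestimates the necessary delay by a factor proportional to the number of clients.

Section 2 reviews earlier work, and Section 3 gives the model. Section 4 defines the region and proves the lower bound. Section 5 evaluates the region for identical streams and links. Section 6 presents the policy and proves its optimality. Section 7 gives the admission test, Section 8 treats fading and interference, and Section 9 concludes.

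## 2 Related Work

Hou, Borkar and Kumar [2] found the capacity region for synchronized flows without buffering. Deng et al. [3] treated general traffic patterns by a linear program that is exponential in the number of flows. Tsanikidis and Ghaderi [4, 5] gave simple policies that achieve a constant fraction of the throughput region. Guarantees of that kind do not control very small loss rates. Hsieh, Liu and Hou [6] studied latency against interruptions under a Brownian approximation, with periodic streams, equally reliable links and a total latency budget.

The closest work is on large-deviations optimality. Stolyar and Ramanan [7] proved that Largest Weighted Delay First maximizes the tail decay rate of the largest weighted delay. Stolyar [8] and Venkataramanan and Lin [9] treated the longest queue under fading, and Sadiq and de Veciana [10] treated the sum of the queues. Lin and Venkataramanan [11] gave conditions under which minimizing the drift of a given Lyapunov function optimizes its overflow exponent. Each result concerns one exponent, and the equal-target case of our region is of this type.

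Unequal targets have been analyzed for particular mechanisms. Examples are partitioned buffers [12] and, in the effective capacity framework [13], schedulers that depend only on the channel state [14]. To our knowledge, the optimal region with individual thresholds, unequal targets and unequal links has not been determined before.

We use several existing ideas. Abandoning less critical clients, and shortening the deadlines of critical ones, comes from mixed-criticality scheduling [15]. Atar, Dupuis and Shwartz [16] related overflow control to differential games. One step of our recursion is a set version of Hopf's formula [17], and its iteration resembles Pontryagin's construction for linear differential games [18]. Our policy projects onto a convex set, as in Blackwell's approachability theorem [19], and our Lyapunov function is a Moreau envelope. The proofs below do not rely on results from game theory.

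## 3 System Model

One AP serves clients $1,\dots,N$ in slots $t=0,1,\dots$. Stream $n$ is driven by an irreducible finite Markov chain $\xi_n$ with transition matrix $P_n$. It generates $a_n(\xi_n(t))\in\{0,\dots,b\}$ packets at the start of slot $t$, with stationary mean $r_n>0$. The chains are independent.

The AP makes at most one transmission per slot. A transmission to client $n$ succeeds with probability $p_n\in(0,1)$, independently of everything else, and the AP learns the outcome at once. A packet generated in slot $t$ is lost unless it is delivered by the end of slot $t+\tau_n-1$. We put $\rho_n=r_n/p_n$ and assume $\sum_n\rho_n<1$.

Let $L_n(t)$ count the packets of client $n$ lost before slot $t$. The *loss rate* is
$$\ell_n=\limsup_{t\to\infty}\mathbb E L_n(t)/t,$$
so the throughput is $r_n-\ell_n$. Client $n$ has target loss rate $e^{-E_n}$. We number the clients so that $E_1\ge\dots\ge E_N>0$, and put
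$$E_{N+1}=0,\qquad c_k=E_k-E_{k+1},\qquad \bar\tau=\max_n\tau_n .$$

Let $s_n(t)$ be the generation slot of the oldest packet of client $n$ pending in slot $t$, with $s_n(t)=t$ if there is none. The *age* of client $n$ is $X_n(t)=t-s_n(t)$. It lies in $[0,\tau_n-1]$ and grows by at most one per slot.

A *head-of-line policy* sends each client's packets oldest first. In slot $t$ it may use its past actions, all acknowledgments, private randomness, and the states $\xi_n(s)$ for $s\le s_n(t)$. We write $\mathcal F_t$ for this information. The policy may know all parameters of the model.

A stream is *periodic* if its chain is a deterministic cycle. If all streams are periodic, every policy is matched by a head-of-line policy. Indeed, $\mathcal F_t$ then determines all traffic. We can therefore simulate the given policy and send the oldest packet of whichever client it selects. By induction, for every $d$, the real queue holds at least as many packets with deadline $d$ or later as the simulated queue. Hence the real queue is nonempty whenever the simulated one is, and both deliver the same number of packets.

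We write $[k]=\{1,\dots,k\}$, and $x_{[k]}$ for the first $k$ coordinates of $x$. The norms $|\cdot|$ and $\|\cdot\|$ are the $\ell_1$ and Euclidean norms, and $e_n$ is the $n$-th unit vector. Constants may depend on $N$, the streams and the links, but never on $\tau$ or $E$. The letter $C$ denotes a constant that may change from line to line.

## 4 Deriving the Capacity Region

The number of transmissions needed for one packet of client $n$ has moment generating function
$$m_n(\gamma)=\frac{p_ne^\gamma}{1-(1-p_n)e^\gamma},\qquad 0\le\gamma<-\log(1-p_n).$$
Let $\Lambda_n(\gamma)$ be the logarithm of the Perron root of the matrix $[P_n(i,j)\,m_n(\gamma)^{a_n(j)}]$. For larger $\gamma$, set $\Lambda_n(\gamma)=\infty$. Thus $\Lambda_n$ is the cumulant generating function, per slot, of the work that stream $n$ brings.

We use standard facts about bounded additive functionals of finite irreducible chains (see [20]). The logarithm of the Perron root of the exponentially tilted matrix is analytic and convex in the tilt. Its slope at zero is the stationary mean. Either it is linear, or its second derivative is everywhere positive.

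Since $(\log m_n)''>0$, it follows that $\Lambda_n''>0$, that $\Lambda_n'(0)=\rho_n$, and that $\Lambda_n$ increases from $0$ to $\infty$. Its inverse $g_n$ is defined on $[0,\infty)$ and satisfies
$$g_n(0)=0,\qquad g_n'>0,\qquad g_n''<0,\qquad g_n(u)\le u/\rho_n .$$

For $\theta\in\mathbb R_+^N$, define
$$H(\theta)=|\theta|-\max_n g_n(\theta_n),\qquad \Theta=\{\theta\ne0:H(\theta)=0\}.$$
Informally, $H(\theta)$ is the smallest growth rate of $\mathbb E\, e^{\theta\cdot X}$ that the AP can obtain. Let $\gamma_{\min}$ be the positive root of $\sum_n\Lambda_n(\gamma)=\gamma$, and let $\gamma_{\max}=\max_n\{-\log(1-p_n)\}$.

**Lemma 1.** *Every ray of $\mathbb R_+^N$ meets $\Theta$ exactly once. There is $\kappa>0$ such that each $\theta\in\Theta$ satisfies $\gamma_{\min}\le|\theta|\le\gamma_{\max}$ and*
$$H(s\theta)\le-\kappa s(1-s)\quad(0\le s\le1),\qquad H(s\theta)\ge\kappa(s-1)\quad(1\le s\le2).$$
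*Moreover, $H(\theta)\le H(\theta')+b|\theta-\theta'|$ whenever $\theta\ge\theta'\ge0$.*

*Proof.* For $\nu\ne0$, strict concavity of the $g_n$ makes $H(s\nu)/s$ strictly increasing in $s$. Its limit at zero is $|\nu|-\max_n\nu_n/\rho_n$, which is negative because $\sum_n\rho_n<1$. Its limit at infinity is $|\nu|$. So it has exactly one zero.

Let $\theta\in\Theta$. Then $|\theta|=\max_n g_n(\theta_n)\le\gamma_{\max}$. Also $\theta_n\le\Lambda_n(|\theta|)$ for all $n$, and summing gives $|\theta|\ge\gamma_{\min}$.

Choose $\mu>0$ with $g_n''\le-2\mu$ on $[0,2\gamma_{\max}]$ for all $n$. A client with $g_n(\theta_n)=|\theta|$ has $\theta_n\ge\rho_n\gamma_{\min}$. For $s\le1$ it satisfies
$$g_n(s\theta_n)\ge s|\theta|+\mu s(1-s)\theta_n^2,$$
which gives the first bound.

Now let $1\le s\le2$. If $\theta_n\le\rho_n|\theta|/2$, then $s|\theta|-g_n(s\theta_n)\ge\gamma_{\min}/2$. Otherwise $\theta_n>\rho_n\gamma_{\min}/2$, and
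$$g_n(s\theta_n)\le s|\theta|-\mu s(s-1)\theta_n^2 .$$
This gives the second bound. The last claim holds because the $g_n$ are increasing and $b\ge1$. ∎

For a compact set $B$, let $h_B(\theta)=\max_{y\in B}\theta\cdot y$, with $h_\emptyset=-\infty$. Let $\Theta_k$ consist of the vectors in $\Theta$ supported on $[k]$. We also regard these as vectors of $\mathbb R^k$.

**Definition 1.** Let $A_0=\mathbb R^0$, a single point. For $k=1,\dots,N$, put
$$B_k=A_{k-1}\times[0,\tau_k],\qquad A_k=\{x\in\mathbb R_+^k:\ \theta\cdot x+c_k\le h_{B_k}(\theta)\ \text{ for all }\theta\in\Theta_k\}.$$
The pair $(\tau,E)$ is *admissible* if $A_N\neq\emptyset$. The $\tau_k$ may be real in this definition.

To interpret $A_k$, suppose that an event of probability $e^{-E_{k+1}}$ has occurred, so that only clients $1,\dots,k$ still need protection. Their ages must then lie in $A_k$ if they are to withstand a further event of probability $e^{-c_k}$.

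The sets increase with $\tau$ and scale linearly with $(\tau,E)$. By induction they are compact, convex and *down-closed*, meaning closed under decreasing coordinates within the orthant.

We also have $A_k\subseteq B_k$, with equality if $c_k=0$. Indeed, a nonnegative point outside $B_k$ is separated from it by a nonnegative normal, which can be scaled into $\Theta_k$.

By definition,
$$h_{A_k}(\theta)+c_k\le h_{B_k}(\theta)\qquad(\theta\in\Theta_k).\tag{1}$$
Let $\beta_n\le\gamma_{\max}$ be the number with $\beta_ne_n\in\Theta$. Iterating (1) gives, for $n\le k$,
$$h_{B_k}(\beta_ne_n)\le\beta_n\tau_n-(E_n-E_k),\qquad h_{A_k}(\beta_ne_n)\le\beta_n\tau_n-(E_n-E_{k+1}).\tag{2}$$
In particular, an admissible pair has $E_n\le\gamma_{\max}\tau_n$.

We now show that admissibility is necessary. Let $U_n(t)$ count the transmissions to client $n$ before slot $t$. Let $R_n(t)\le b$ count its pending packets that were generated in slot $s_n(t)$.

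**Lemma 2.** *Fix $\theta\ge0$ and put $\gamma_n=g_n(\theta_n)$. Let $\phi_n$ be the normalized right Perron vector of the matrix defining $\Lambda_n(\gamma_n)$. Under every head-of-line policy,*
$$Y_\theta(t)=\prod_n\phi_n\big(\xi_n(s_n(t))\big)\,m_n(\gamma_n)^{R_n(t)+L_n(t)}\,e^{\gamma_nU_n(t)-\theta_ns_n(t)}$$
*is a martingale.*

*Proof.* The policy has not seen $\xi_n$ beyond $s_n$. We may therefore draw each transition of $\xi_n$ at the moment when $s_n$ advances. A slot then consists of boundedly many steps of three kinds.

A transmission to client $n$ multiplies $Y_\theta$ by a factor with conditional mean
$$e^{\gamma_n}\big(p_n/m_n(\gamma_n)+1-p_n\big)=1.$$
An expiry moves packets from $R_n$ to $L_n$ and leaves $Y_\theta$ unchanged.

Finally, while $R_n=0$ and $s_n$ precedes the new slot, $s_n$ advances by one. If the chain moves from $i$ to $j$, then $R_n$ becomes $a_n(j)$. The resulting factor has conditional mean
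$$e^{-\theta_n}\sum_jP_n(i,j)\,m_n(\gamma_n)^{a_n(j)}\phi_n(j)/\phi_n(i)=1.\qquad∎$$

For $|\theta|\le2\gamma_{\max}$, continuity shows that $m_n(\gamma_n)$ and the entries of $\phi_n$ lie between positive constants. A client with $\theta_n=0$ contributes a constant factor to $Y_\theta$.

**Lemma 3.** *Consider a head-of-line policy and a bounded stopping time $t$. Let $c\ge0$, and let $\theta\in\Theta_k$ be $\mathcal F_t$-measurable. With conditional probability at least $e^{-c}/C$, within $C(1+c)^2$ slots either a client in $[k]$ loses a packet or $\theta\cdot X$ reaches $\theta\cdot X(t)+c$.*

*Proof.* Fix an integer $T$. Let $t^*$ be the first time by which one of the two events has occurred, capped at $t+T$. Let $\pi$ be the conditional probability that one of them has occurred by then. Put $\theta'=(1+\frac1{1+c})\theta$, so that $H(\theta')\ge\kappa/(1+c)$.

Between $t$ and $t^*$, each client in $[k]$ loses at most $b$ packets, and there are at most $t^*-t$ transmissions. Since $s_n(t)=t-X_n(t)$,
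$$\frac{Y_{\theta'}(t^*)}{Y_{\theta'}(t)}\le C\exp\Big(\theta'\cdot\big(X(t^*)-X(t)\big)-(t^*-t)H(\theta')\Big).\tag{3}$$
Ages grow by at most one per slot, so $\theta\cdot(X(t^*)-X(t))\le c+\gamma_{\max}$. The first term in the exponent is therefore at most $c+1+2\gamma_{\max}$. Optional stopping gives, for a constant $C'\ge1$,
$$1\le C'e^{c}\big(\pi+e^{-\kappa T/(1+c)}\big).$$
Taking $T=\lceil(1+c)(c+\log 2C')/\kappa\rceil$ yields $\pi\ge e^{-c}/(2C')$. ∎

**Theorem 1.** *If $(\tau,E)$ is not admissible, then every head-of-line policy satisfies*
$$\sum_ne^{E_n}\ell_n\ge\frac1{C(1+E_1)^2}.$$
*If all streams are periodic, this holds for every policy.*

*Proof.* Let $D\ge1$ be the constant of Lemma 3, and let $T=\lceil D(1+E_1)^2\rceil$. We prove the following claim by induction on $k$. For every bounded stopping time $t$, on the event $X_{[k]}(t)\notin A_k$,
$$\sum_{n\le k}e^{E_n-E_{k+1}}\,\mathbb P\big(n\text{ loses a packet in }[t,t+kT)\mid\mathcal F_t\big)\ge D^{-k}.\tag{4}$$
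For $k=0$ the event is empty. If $A_{k-1}=\emptyset$, then (4) follows directly from the claim for $k-1$.

Otherwise, choose $\theta\in\Theta_k$ with $\theta\cdot X(t)+c_k>h_{B_k}(\theta)$. By Lemma 3, with conditional probability at least $e^{-c_k}/D$, there is a first time $t^*\le t+T$ at which one of the following holds.

- A client in $[k]$ has lost a packet since time $t$.
- We have $X_{[k]}(t^*)\notin B_k$. Since $X_k\le\tau_k$, this means $X_{[k-1]}(t^*)\notin A_{k-1}$.

In both cases,
$$\sum_{n\le k}e^{E_n-E_k}\,\mathbb P\big(n\text{ loses a packet in }[t,t+kT)\mid\mathcal F_{t^*}\big)\ge D^{-(k-1)}.$$
In the first case this is because $E_n\ge E_k$. In the second it is the induction hypothesis. Taking conditional expectations and multiplying by $e^{c_k}$ proves (4).

If $A_N=\emptyset$, then (4) with $k=N$ holds at every time. Summing over disjoint windows of length $NT$ proves the bound. The statement for periodic streams follows from Section 3. ∎

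**Example 1.** With two clients, $A_1=[0,\tau_1-(E_1-E_2)/\beta_1]$. The pair $(\tau,E)$ is admissible exactly when
$$\theta_1\Big(\tau_1-\frac{E_1-E_2}{\beta_1}\Big)+\theta_2\tau_2\ge E_2\qquad\text{for all }\theta\in\Theta .$$
The strict client thus receives a shortened deadline, and both clients are then held to the tolerant client's target. With several strict clients the reserve can be divided among them in many ways. The set $A_k$ retains all of these choices.

## 5 The Homogeneous Case: An Explicit Formula

In this section only, all clients have the same traffic law and link reliability, so $g_n\equiv g$. Their delay bounds and targets may still differ.

For $0<w\le N$, let $f(w)=1/u$, where $u>0$ solves $g(u)=wu$. Put $f(0)=0$. The inverse of $f$ is $v\mapsto v\,g(1/v)$, which is increasing and concave. Hence $f$ is increasing and convex.

**Theorem 2.** *In the homogeneous case, $(\tau,E)$ is admissible if and only if*
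$$\sum_{n\in S}\tau_n\ \ge\ \sum_{k=1}^Nc_k\,f\big(|S\cap[k]|\big)\qquad\text{for all }S\subseteq[N].\tag{5}$$
*In particular, the smallest admissible common delay bound is*
$$\tau^*=\max_{1\le m\le N}\frac1m\sum_{n=1}^m\big(f(n)-f(n-1)\big)E_n .$$

*Proof.* For each nonempty $S'$, the vector $\mathbf 1_{S'}/f(|S'|)$ lies in $\Theta$. So (1) gives
$$h_{A_k}(\mathbf 1_{S\cap[k]})\le h_{A_{k-1}}(\mathbf 1_{S\cap[k-1]})+\tau_k\mathbf 1\{k\in S\}-c_kf(|S\cap[k]|).$$
If $A_N\ne\emptyset$, then $h_{A_N}(\mathbf 1_S)\ge0$, and summing over $k$ gives (5).

Conversely, assume (5). Each function $F_k(S)=c_kf(|S\cap[k]|)$ is nonnegative and supermodular, and vanishes at $\emptyset$. For such functions, the polyhedron $\{v:\sum_{n\in S}v_n\ge F(S)\ \forall S\}$ of a sum is the Minkowski sum of the individual polyhedra [21, Chapter 44]. Hence $\tau=\sum_kv^k$, where $v^k\ge0$ and $\sum_{n\in S}v^k_n\ge F_k(S)$ for all $S$.

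Let $\theta\in\Theta_k$ have largest entry $u$, so that $|\theta|=g(u)$. By Jensen's inequality,
$$\theta\cdot v^k=\int_0^u\sum_{n:\theta_n>s}v_n^k\,ds\ \ge\ c_k\int_0^uf\big(\#\{n:\theta_n>s\}\big)\,ds\ \ge\ c_k\,u\,f\big(g(u)/u\big)=c_k .$$
Put $x^k=(\sum_{j>k}v^j)_{[k]}$. If $x^{k-1}\in A_{k-1}$, then $x^k+v^k_{[k]}\in B_k$, and the last display shows that $x^k\in A_k$. By induction, $A_N\ne\emptyset$.

For a common delay bound, the most restrictive set of size $m$ is $[m]$. Summation by parts gives $\tau^*$. ∎

**Example 2.** Let $N-1$ clients require exponent $E$, and let the last require $E/N$. Each stream generates one packet every $2N$ slots. As the common reliability decreases to $1/2$, we have $f(N)\to\infty$ while $f(N-1)$ stays bounded. Thus $\tau^*\sim Ef(N)/N^2$.

Holding everyone to the strictest target needs delay $Ef(N)/N$, which is asymptotically $N\tau^*$. Another reduction, in the manner of [7], asks that the delay tail of client $n$ decay at rate $E_n/\tau$. This is the equal-target test with bounds $\tau/E_n$ and exponent one. By (5) it needs $\tau\ge Ef(N)/(2N-1)$, which is asymptotically more than $N\tau^*/2$.

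## 6 The General Case: Largest Projected Debt First and Its Optimality

We return to arbitrary streams and links, and assume that $(\tau,E)$ is admissible. Time is divided into frames of $M$ slots. We set
$$M=\lceil\bar\tau^{1/3}\rceil,\qquad \eta=\frac{C_0}{M},\qquad \varepsilon=\frac{4\gamma_{\max}(bN+1)}{\kappa\gamma_{\min}}\,\eta,\qquad z_n=(1-\varepsilon)E_n .$$
The constant $C_0$ is fixed in the proof of Theorem 3.

We assume that $\bar\tau$ is large enough that $\varepsilon\le1/2$ and $N\eta\le\gamma_{\min}/4$. For smaller $\bar\tau$ we use any head-of-line policy. Theorem 3 then holds trivially, because $E_n\le\gamma_{\max}\bar\tau$ is bounded.

**Definition 2.** For $0\le z<z_1$, let $k$ and $\lambda\in[0,1)$ be determined by
$$z_{k+1}\le z<z_k,\qquad z=(1-\lambda)z_{k+1}+\lambda z_k .$$
We call $(y,z)$ a *reference pair* if $y\in\mathbb R_+^N$ and
$$y_{[k]}\in(1-\lambda)A_k+\lambda B_k .$$
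For $z=z_1$ we put $k=0$ and allow every $y\in\mathbb R_+^N$. For $x\in\mathbb R_+^N$, define
$$V(x)=\min_{(y,z)}\Big\{z+\eta|y|+\frac{\|x-y\|^2}{2M^2}\Big\},\tag{6}$$
where the minimum is over reference pairs. The *projected debt* at $x$ is $\theta=(x-y)/M^2$, for a minimizing pair $(y,z)$.

The inclusions $A_j\subseteq B_j$ make the set of reference pairs closed, so the minimum is attained. The level $z$ measures how rare the present congestion is. The vector $y$ gives target ages for that level, and the debt measures the excess over them.

The *Largest Projected Debt First* (LPDF) policy computes the projected debt $\theta$ at $X(t)$ at the start of each frame. Throughout the frame it serves a client that maximizes $g_n(\theta_n)$. Slots in which that client has no packet may go to any other client.

The next lemma is the central step. It shows that the debt always points in a direction in which the AP can hold back the ages.

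**Lemma 4.** *The projected debt at $x$ satisfies $0\le M^2\theta\le x$, $|\theta|\le2\gamma_{\max}$ and $H(\theta)\le0$. Moreover, with $\kappa'=\min\{1,\kappa/(2\gamma_{\max})\}$,*
$$V(x)\le C_0^2/2\qquad\text{or}\qquad H(\theta)\le-\kappa'\eta .$$

*Proof.* Let $(y,z)$ be the minimizing pair, with its $k$ and $\lambda$. At fixed $z$ the allowed vectors $y$ form a down-closed set, and the coordinates beyond $k$ can be increased freely. The derivative of the objective in $y_n$ is $\eta-\theta_n$. Optimality therefore gives
$$y\le x,\qquad \theta_n\ge\eta\ \text{ if }y_n>0,\qquad\theta_n\le\eta\ \text{ if }n>k.\tag{7}$$
Put $\theta'_n=(\theta_n-\eta)^+$. This vector is supported on $[k]$.

Suppose $\theta'\ne0$, and write $\theta'=s\theta^0$ with $\theta^0\in\Theta_k$. We claim that $s\le1-\varepsilon$. Choose $v\in B_k$ that maximizes $\theta'\cdot v$, with $v_n=0$ wherever $\theta'_n=0$. By convexity of $B_k$, moving $(y_{[k]},z)$ slightly towards $(v,z_k)$ gives another reference pair. The derivative in this direction is nonnegative, so
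$$z_k-z\ \ge\ \sum_{n\le k}(\theta_n-\eta)(v_n-y_n)=h_{B_k}(\theta')-\theta'\cdot y\ \ge\ (1-\lambda)\,s\,c_k .$$
The equality uses (7), and the last inequality uses (1). Since $z_k-z=(1-\lambda)(1-\varepsilon)c_k>0$, the claim follows. In all cases, then,
$$|\theta|\le|\theta'|+N\eta\le2\gamma_{\max}.$$

There are now three cases.

If $|\theta|<\eta$, then $y=0$ by (7). Since $0\in A_N$, the pair $(0,0)$ is a reference pair, and hence $z=0$. Thus $V(x)=M^2\|\theta\|^2/2\le C_0^2/2$. Lemma 1 gives $H(\theta)\le0$.

If $\eta\le|\theta|\le\gamma_{\min}/2$, then $\theta$ is a point of $\Theta$ multiplied by a factor in $[\eta/\gamma_{\max},1/2]$. Lemma 1 gives $H(\theta)\le-\kappa\eta/(2\gamma_{\max})$.

If $|\theta|>\gamma_{\min}/2$, then $|\theta'|\ge\gamma_{\min}/4$, so $\gamma_{\min}/(4\gamma_{\max})\le s\le1-\varepsilon$. Lemma 1 and the choice of $\varepsilon$ give
$$H(\theta)\le H(\theta')+bN\eta\le-\frac{\kappa\varepsilon\gamma_{\min}}{4\gamma_{\max}}+bN\eta=-\eta.\qquad∎$$

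**Lemma 5.** *Let a frame start at time $t$ with debt $\theta$. Under LPDF there is a random vector $\Delta$ such that*
$$X(t+M)\le X(t)+\Delta,\qquad\|\Delta\|\le CM,\qquad\mathbb E[e^{\theta\cdot\Delta}\mid\mathcal F_t]\le Ce^{MH(\theta)}.$$
*The constant $C$ does not depend on $C_0$.*

*Proof.* Let $n$ be the selected client and $\gamma=g_n(\theta_n)$, so that $H(\theta)=|\theta|-\gamma$.

Suppose first that $X_n(t)<M/\rho_n$. Since $M^2\theta_n\le X_n(t)$, we have $M\gamma\le M\theta_n/\rho_n\le\rho_n^{-2}$. So $\Delta=M\mathbf 1$ works.

Otherwise, put $S=s_n(t+M)-s_n(t)$ and
$$\Delta=M\mathbf 1-\min\{S,M/\rho_n\}\,e_n .$$
The first two properties are immediate. If $S<M/\rho_n$, then $s_n$ stays below $t$ during the frame. In that event the queue never empties, and client $n$ receives all $M$ transmissions. Lemma 2, applied to $\theta_ne_n$, gives
$$\mathbb E\big[e^{-\theta_nS}\,\mathbf 1\{S<M/\rho_n\}\mid\mathcal F_t\big]\le Ce^{-\gamma M}.$$
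Also $e^{-\theta_nM/\rho_n}\le e^{-\gamma M}$. Adding these bounds and multiplying by $e^{M|\theta|}$ proves the third property. ∎

**Theorem 3.** *If $(\tau,E)$ is admissible, then under LPDF every client satisfies*
$$\ell_n\le\exp\big(-E_n+C\bar\tau^{2/3}\big).$$

*Proof.* We first bound $\mathbb E\,e^{V}$, and then show that a loss forces $V$ to be large.

Let $x$ and $x'$ be the ages at the start of two consecutive frames, and let $(y,z)$ minimize (6) at $x$. Use the reference pair $(\min\{y,x'\},z)$ at $x'$, with the minimum taken coordinatewise. Since $x'\le x+\Delta$,
$$V(x')\le z+\eta|y|+\frac{\|x+\Delta-y\|^2}{2M^2}=V(x)+\theta\cdot\Delta+\frac{\|\Delta\|^2}{2M^2}.$$
By Lemma 5, there is a constant $C_1\ge1$, independent of $C_0$, such that
$$\mathbb E[e^{V(x')}\mid\mathcal F_t]\le C_1e^{V(x)+MH(\theta)}.$$
Choose $C_0=\log(2C_1)/\kappa'$. Lemma 4 then gives
$$\mathbb E[e^{V(x')}\mid\mathcal F_t]\le\tfrac12e^{V(x)}+C_1e^{C_0^2/2}.$$
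Since $V(X(0))=V(0)=0$, we obtain
$$\sup_j\mathbb E\,e^{V(X(jM))}\le C.\tag{8}$$

Suppose now that client $n$ loses a packet in a frame that starts at $x$. Then $x_n\ge\tau_n-bM$. If $z\ge z_n$, then $V(x)\ge z_n$.

If $z<z_n$, then $k\ge n$. Combining the two bounds in (2) with weights $\lambda$ and $1-\lambda$ gives
$$\beta_ny_n\le\beta_n\tau_n-\frac{z_n-z}{1-\varepsilon}\le\beta_n\tau_n-(z_n-z).$$
Hence
$$V(x)\ge z_n-\beta_n(\tau_n-x_n)-\beta_n(x_n-y_n)+\frac{(x_n-y_n)^2}{2M^2}\ge z_n-\beta_nbM-\frac{\beta_n^2M^2}{2}.$$

In both cases $V(x)\ge z_n-CM^2$. A client loses at most $b$ packets per slot, so (8) and Markov's inequality give $\ell_n\le Ce^{-z_n+CM^2}$. Finally, both $M^2$ and $E_n-z_n\le\varepsilon\gamma_{\max}\bar\tau$ are at most $C\bar\tau^{2/3}$. ∎

The two bounds now give the exact region.

**Theorem 4.** *Fix $d\in(0,\infty)^N$ and $E_1\ge\dots\ge E_N>0$. For each integer $T$, let the delay bounds be $\lceil Td_n\rceil$. There are head-of-line policies, one for each $T$, with*
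$$\liminf_{T\to\infty}-\frac1T\log\ell_n\ \ge\ E_n\qquad\text{for all }n$$
*if and only if $(d,E)$ is admissible. In that case LPDF achieves these exponents. For periodic streams, the equivalence holds over all policies.*

*Proof.* If $(d,E)$ is admissible, so is $(\lceil Td\rceil,TE)$, and Theorem 3 applies.

Suppose that $(d,E)$ is not admissible. As $\delta\downarrow0$, the sets $A_k((1+\delta)d,E)$ decrease to $A_k(d,E)$. This follows by induction on $k$, because support functions of nested compact sets converge to that of their intersection. By compactness, $((1+\delta)d,E)$ is not admissible for some $\delta>0$.

Hence $(\lceil Td\rceil,\,TE/(1+\delta/2))$ is not admissible for large $T$. By Theorem 1, the limit inferior is at most $E_n/(1+\delta/2)$ for some client $n$. ∎

## 7 Admission Control by Linear Programming

Definition 1 involves a surface of directions $\theta$. We now reduce this to one scalar. Let $\alpha_n(\gamma)=\min\{1,\Lambda_n(\gamma)/\gamma\}$ be the effective bandwidth of client $n$, capped at one.

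For $x\in\mathbb R_+^k$ and $\gamma>0$, consider the condition
$$\exists\,y\in B_k,\ t\in\mathbb R:\qquad\frac{c_k}\gamma+\sum_{n\le k}\alpha_n(\gamma)\,(t+x_n-y_n)^+\le t.\tag{9}$$
It says that in $t$ slots the AP can bring the ages from $x$ to $y$, paying each stream's effective bandwidth, with $c_k/\gamma$ slots to spare.

**Theorem 5.** *A point $x\in\mathbb R_+^k$ lies in $A_k$ if and only if (9) holds for every $\gamma>0$.*

*Suppose further that the $E_n$ take $K$ distinct values. For $\delta>0$, put $G=1+\lceil\log_{1+\delta}(\gamma_{\max}/\gamma_{\min})\rceil$. There is a linear program with $O(NG^K)$ variables and constraints that is feasible whenever $(\tau,E)$ is admissible. If it is feasible, then $(\tau,E/(1+\delta))$ is admissible. The guarantee of Theorem 3 for that pair can then be obtained by solving $K+1$ convex quadratic programs of this size per frame.*

*Proof.* The vectors supported on $[k]$ with $|\theta|=\gamma$ and $H(\theta)\ge0$ form the polytope
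$$Q_k(\gamma)=\{\theta\in\mathbb R_+^k:\ |\theta|=\gamma,\ \theta_n\le\gamma\alpha_n(\gamma)\text{ for all }n\le k\}.$$
By the proof of Lemma 1, the union of these polytopes is $\{s\theta:s\ge1,\ \theta\in\Theta_k\}$. Since $c_k\ge0$, we have $x\in A_k$ exactly when, for every $\gamma$,
$$h_{B_k}(\theta)-\theta\cdot x\ge c_k\qquad\text{for all }\theta\in Q_k(\gamma).\tag{10}$$

We may assume $B_k\ne\emptyset$. By the minimax theorem, (10) holds exactly when a single $y\in B_k$ satisfies $\theta\cdot(y-x)\ge c_k$ on all of $Q_k(\gamma)$. Linear programming duality gives
$$\min_{\theta\in Q_k(\gamma)}\theta\cdot v=\gamma\,\sup_t\Big\{t-\sum_{n\le k}\alpha_n(\gamma)(t-v_n)^+\Big\}.$$
The supremum is attained when it is finite, and both sides are $+\infty$ when $Q_k(\gamma)$ is empty. So (10) is equivalent to (9).

Define $\hat A_k$ and $\hat B_k$ by the same recursion, imposing (9) only at the points $\gamma_{\min}(1+\delta)^i$ with $0\le i<G$. When $c_k=0$, put $\hat A_k=\hat B_k$. Every $\theta\in\Theta_k$ can be scaled by a factor in $[1,1+\delta]$ into $Q_k(\gamma)$ for a grid point $\gamma$. Hence the new sets satisfy (1) with $c_k/(1+\delta)$ in place of $c_k$. By induction,
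$$A_k(\tau,E)\subseteq\hat A_k\subseteq A_k\big(\tau,E/(1+\delta)\big).$$

Unfolding the condition $0\in\hat A_N$ gives a tree of depth $K$ with $G$ children per internal node. Each node contributes $O(N)$ variables and linear constraints. This is the required program.

Section 6 uses only that the sets are nonempty, compact, convex and down-closed, and that they satisfy (1). So LPDF can be run on the new sets. For each $k$ with $c_k>0$, the set $(1-\lambda)\hat A_k+\lambda\hat B_k$ has a description that is jointly linear in $\lambda$, obtained by scaling the two descriptions. Thus (6) splits into $K$ convex quadratic programs and one more for $z=z_1$. ∎

## 8 Fading Channels and Interference

The proofs of Theorems 1, 3 and 4 use the model essentially through Lemmas 1, 3 and 5. We now establish these lemmas for general single-hop networks.

An irreducible finite Markov chain $\omega(t)$, with transition matrix $P$, describes traffic and fading. The scheduler observes $\omega(t)$ and chooses an action $u(t)$ from a finite set, such as the family of interference-free schedules. Arrivals minus offered service form a vector $\zeta(t)\in[-b,b]^N$, where $b\ge1$. Given the past and the whole chain, the law of $\zeta(t)$ depends only on $(\omega(t),u(t))$. Actions do not affect the chain.

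In this section $X_n$ is a backlog, with $X_n(0)=0$, and $\tau_n\ge1$ is a threshold. We allow either of the dynamics
$$X_n(t+1)=(X_n(t)+\zeta_n(t))^+\qquad\text{or}\qquad X_n(t+1)=\min\{(X_n(t)+\zeta_n(t))^+,\tau_n\}.$$
Slot $t$ is a *violation* for client $n$ if $X_n(t)+\zeta_n(t)>\tau_n$. Let $\ell_n$ be the limit superior of the expected fraction of such slots. For a stream of constant rate $r_n$ served in order, the threshold $r_n(D_n-1)$ is exactly a delay bound of $D_n$ slots.

Let $H(\theta)$ be the logarithm of the Perron root of
$$\Big[P(\omega,\omega')\,\min_u\mathbb E\big(e^{\theta\cdot\zeta}\mid\omega,u\big)\Big].\tag{11}$$
Define $\Theta$ and admissibility from this $H$. In each frame, LPDF now uses the actions that attain the minima in (11) at the projected debt.

A *rule* is a map from states to actions. We assume two conditions.

- **Stability.** Some mixture of rules makes the stationary mean of every $\zeta_n$ negative.
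- **Outage.** For some $\sigma>0$, we have $H(\theta)\ge\sigma|\theta|-1/\sigma$ for all $\theta\ge0$.

The outage condition holds, for example, if some state can repeat itself and, in that state, every action leaves a positive probability that all $\zeta_n$ are positive.

**Theorem 6.** *Under the stability and outage conditions, Theorems 1, 3 and 4 hold for this model with either dynamics, and with all causal policies in place of head-of-line policies.*

*Proof.* We begin with Lemma 1. For a rule and a direction $\nu\ge0$ with $|\nu|=1$, let $F(s)$ be the logarithm of the Perron root obtained by using that rule in (11) at $\theta=s\nu$. The Perron root is monotone in the entries, so $H(s\nu)$ is the minimum of $F(s)$ over rules.

By stability, for each $\nu$ some rule has $F'(0)$ below a fixed negative constant. Second derivatives are uniformly bounded near zero. Hence there is $\gamma_{\min}>0$ with $H(s\nu)<0$ for $0<s<\gamma_{\min}$. By outage, $H(s\nu)>0$ for $s>\gamma_{\max}:=\sigma^{-2}$. So every ray contains a root $s_0\nu$, and every root has $\gamma_{\min}\le s_0\le\gamma_{\max}$.

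If $F'(0)>\sigma/2$, then $F(s)\ge\sigma s/2$. If $F'(0)\le\sigma/2$, outage shows that $F$ is not linear, so $F''>0$. By compactness, there is a single $\mu>0$ with $F''\ge2\mu$ on $[0,2\gamma_{\max}]$ for all rules and directions of this second kind.

At a root, the minimizing rule has $F(s_0)=0$ and is therefore of the second kind. It gives
$$H(ss_0\nu)\le-\mu s_0^2\,s(1-s)\qquad(0\le s\le1),$$
which also shows that the root is unique. Every rule has $F(s_0)\ge0$. So for $1\le s\le2$, every rule satisfies
$$F(ss_0)\ge\min\{\sigma\gamma_{\min}/2,\ \mu s_0^2(s-1)\}.$$
The last claim of Lemma 1 follows from $|\zeta_n|\le b$.

Next, let $\phi$ be the normalized right Perron vector of (11). The process
$$Y_\theta(t)=\phi(\omega(t))\exp\Big(\theta\cdot\sum_{s<t}\zeta(s)-tH(\theta)\Big)$$
is a submartingale under every causal policy. It is a martingale while the minimizing actions are used.

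For Lemma 3, note that $\zeta_n(t)\le X_n(t+1)-X_n(t)$ in any slot without a violation for $n$. With $t^*$ as in that proof, this gives
$$\theta\cdot\sum_{t\le s<t^*}\zeta(s)\le c+b\gamma_{\max}.$$
Optional stopping for $Y_{\theta'}$ then proves Lemma 3 as before, with violations in place of losses.

For Lemma 5, let $S$ be the sum of $\zeta$ over the frame. The martingale gives $\mathbb E[e^{\theta\cdot S}\mid\mathcal F_t]\le Ce^{MH(\theta)}$. If $X_n(t)\ge bM$, then client $n$ is not reflected at zero during the frame, and we take $\Delta_n=S_n$. Otherwise we take $\Delta_n=bM$. In that case $\theta_n\le b/M$, so $\theta_n(\Delta_n-S_n)\le2b^2$. This proves Lemma 5.

The proofs of Lemma 4 and Theorems 3 and 4 are unchanged. In the proof of Theorem 1, the uncapped dynamics allow $X_k(t^*)>\tau_k$. This means that slot $t^*-1$ was a violation for client $k$. Extending each window by one slot to the left places this case under the first alternative of the induction. ∎

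## 9 Conclusions

We have determined which combinations of delay bounds and loss exponents an underloaded AP can support with head-of-line scheduling, for independent Markov streams and unequal unreliable links. One recursion of convex sets yields the lower bound, the optimal policy and the admission test. The characterization holds over all policies for periodic streams, and for backlog thresholds in the networks of Section 8.

Three limitations remain. LPDF needs the statistics of the traffic and links. Its guarantee carries an error of order $\bar\tau^{2/3}$ in the exponent, so it is informative only for long delays. Finally, for random streams with hard deadlines, our region is only an inner bound for policies that inspect whole queues, and their exact region remains open.

## References

[1] I-H. Hou and R. Singh. Capacity and scheduling of access points for multiple live video streams. arXiv:1306.2360, 2013.

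[2] I-H. Hou, V. Borkar and P. R. Kumar. A theory of QoS for wireless. *IEEE INFOCOM*, 2009.

[3] L. Deng, C.-C. Wang, M. Chen and S. Zhao. Timely wireless flows with general traffic patterns: Capacity region and scheduling algorithms. *IEEE/ACM Trans. Networking*, 2017.

[4] C. Tsanikidis and J. Ghaderi. On the power of randomization for scheduling real-time traffic in wireless networks. arXiv:2001.05146, 2020.

[5] C. Tsanikidis and J. Ghaderi. Randomized scheduling of real-time traffic in wireless networks over fading channels. arXiv:2101.04815, 2021.

[6] P.-C. Hsieh, X. Liu and I-H. Hou. Fresher content or smoother playback? A Brownian-approximation framework for scheduling real-time wireless video streams. *ACM MobiHoc*, 2020.

[7] A. L. Stolyar and K. Ramanan. Largest weighted delay first scheduling: Large deviations and optimality. *Ann. Appl. Probab.*, 2001.

[8] A. L. Stolyar. Large deviations of queues sharing a randomly time-varying server. *Queueing Systems*, 2008.

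[9] V. J. Venkataramanan and X. Lin. On wireless scheduling algorithms for minimizing the queue-overflow probability. *IEEE/ACM Trans. Networking*, 2010.

[10] B. Sadiq and G. de Veciana. Large deviations sum-queue optimality of a radial sum-rate monotone opportunistic scheduler. arXiv:0906.4597, 2009.

[11] X. Lin and V. J. Venkataramanan. On the large-deviations optimality of scheduling policies minimizing the drift of a Lyapunov function. *Allerton Conference*, 2009.

[12] V. G. Kulkarni, L. Gün and P. F. Chimento. Effective bandwidth vectors for multiclass traffic multiplexed in a partitioned buffer. *IEEE J. Sel. Areas Commun.*, 1995.

[13] D. Wu and R. Negi. Effective capacity: A wireless link model for support of quality of service. *IEEE Trans. Wireless Commun.*, 2003.

[14] D. Qiao, M. C. Gursoy and S. Velipasalar. Transmission strategies in multiple access fading channels with statistical QoS constraints. arXiv:1009.3253, 2010.

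[15] S. Baruah et al. The preemptive uniprocessor scheduling of mixed-criticality implicit-deadline sporadic task systems. *ECRTS*, 2012.

[16] R. Atar, P. Dupuis and A. Shwartz. An escape-time criterion for queueing networks: Asymptotic risk-sensitive control via differential games. *Math. Oper. Res.*, 2003.

[17] E. Hopf. Generalized solutions of non-linear equations of first order. *J. Math. Mech.*, 1965.

[18] L. S. Pontryagin. Linear differential games II. *Soviet Math. Dokl.*, 1967.

[19] D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific J. Math.*, 1956.

[20] H. D. Miller. A convexity property in the theory of random variables defined on a finite Markov chain. *Ann. Math. Statist.*, 1961.

[21] A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.
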